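\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\Nats}{\mathbb{N}}
\newcommand{\NNInts}{\mathbb{Z}_+}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\bsa}{\mathcal{A}}
\newcommand{\Atoms}{\mathscr{A}}
\newcommand{\Yscr}{\mathscr{Y}}
\newcommand{\BMspace}{\mathcal{M}_0(\Omega,\mathcal{A})}
\DeclareMathOperator{\NB}{NB}
\DeclareMathOperator{\NBP}{NBP}
\DeclareMathOperator{\BeP}{BeP}
\DeclareMathOperator{\Bern}{Bernoulli}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]

\begin{document}

\title[Black-box multisets by first moments]
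{A first-moment proof of the black-box constructions for random multisets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heaukulani and Roy showed how to turn conditionally i.i.d.\ Bernoulli processes into conditionally i.i.d.\ negative binomial processes with the same, unknown, random base measure.
We give a shorter proof that their constructions are correct, for every parameter $r>0$ and every random $\sigma$-finite base measure.
The original proof uses different arguments for the fixed and ordinary components of the output.
We compute a single quantity, the expected number of points of each multiplicity, by counting binary words.
The count makes no distinction between the two components, and it determines the law because the output is completely random given the base measure.
\end{abstract}

\maketitle

\section{Introduction}

A random multiset assigns a random multiplicity to each point of a space.
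In Bayesian nonparametrics, such objects are often modeled by \emph{negative binomial processes} \citep{ZHDC12,BMPJ,HR16}, and random sets by \emph{Bernoulli processes} \citep{Hjort,TJ07}.
Both are parameterized by a \emph{base measure} $B$, which is typically random and may have infinitely many atoms.
\citet{HR19} gave constructions that pass from random sets to random multisets without access to $B$.
Their main result (Theorem~3.1 there for an integer parameter $r$, and Theorem~4.1 for all $r>0$) says that if the inputs are i.i.d.\ Bernoulli processes given $B$, then the outputs are i.i.d.\ negative binomial processes given $B$.

In this article, we prove that result, for the same constructions and under the same hypotheses, from two observations about the output given $B$:
\begin{enumerate}
\item It is computed point by point, so it inherits complete randomness from the input. Its law is therefore determined by the expected number of points of each multiplicity in each set.
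\item These expectations are sums over binary words, and a word with $i\ge1$ ones and $j$ zeros has weight $B\{s\}^{i-1}(1-B\{s\})^j\,B(\dee s)$. This is the usual coin-tossing probability with one factor of $B\{s\}$ replaced by $B(\dee s)$, and it is valid whether or not $s$ is an atom of $B$.
\end{enumerate}

The only earlier proof we know is the original one, which identifies the fixed and ordinary components of the output separately, first for integer $r$ and then again for general $r$.
For the fixed component, it uses an induction on $r$, the convolution rule for negative binomial distributions, and the theory of rejection sampling.
For the ordinary component, it uses the disjointness of independent Poisson processes, a separate analysis of the algorithm on inputs containing a single one, and Poisson superposition and thinning.
The pieces are then matched with the Laplace functional of the negative binomial process.
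Here a count of words, followed by a geometric series when $r$ is not an integer, replaces all of these steps.

The tools we use are classical.
The uniqueness statement in (1) follows from the representation of \citet{Kingman}, in terms of which Heaukulani and Roy define their processes, and we include a short direct proof.
The device of recording fixed atoms and ordinary component in one L\'evy measure appears in \citet[Sec.~2.2]{Roy14}, who also notes that a simple, completely random point process is a Bernoulli process determined by its mean; compare the extended Poisson measures of \citet[Ch.~II]{JS}.
The weight in (2) comes from Campbell's formula, and similar weights occur in the theory of Indian buffet processes \citep[Thm.~1.6]{Roy14}.
Our contribution is to show that these tools reduce the theorem to the textbook derivation of the negative binomial probabilities.

Section~\ref{sec:prelims} fixes notation and states the two tools.
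Section~\ref{sec:integer} treats integer $r$, and Section~\ref{sec:real} carries out the same count for every $r>0$.
The uniqueness statement is proved in Appendix~\ref{sec:unique}.

\section{Notation and background}
\label{sec:prelims}

Throughout, $\Omega$ is a complete separable metric space with Borel sets $\bsa$, and we write $\Nats=\{1,2,\dotsc\}$ and $\NNInts=\Nats\cup\{0\}$.
A \emph{point process} is a random measure $X=\sum_{i\le\kappa}\delta_{\gamma_i}$, where $\kappa\le\infty$ and the $\gamma_i\in\Omega$ are random and every multiplicity $X\{s\}$ is finite.
It is \emph{simple} if no multiplicity exceeds one.
This representation shows that $X\{s\}$ is jointly measurable in $s$ and the outcome, and that the counts of points below are random variables.
We put $(a)_k:=a(a+1)\dotsm(a+k-1)$, with $(a)_0=1$, and we take $0^0=1$.

\subsection{Completely random measures}

A random measure is \emph{completely random} if its restrictions to disjoint Borel sets are independent.
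For a point process $X$, define the \emph{L\'evy measures}
\begin{equation}
\nu^X_k(A):=\EE\,\#\{s\in A\colon X\{s\}=k\},
\qquad k\in\Nats,\ A\in\bsa .
\end{equation}
Fixed atoms are included in this count.
The following known fact is proved in Appendix~\ref{sec:unique}.

\begin{prop}\label{prop:unique}
Let $X$ and $X'$ be completely random point processes with $\nu_k^X=\nu_k^{X'}$ for all $k\in\Nats$.
If $\sum_k\nu_k^X$ is $\sigma$-finite, then $X$ and $X'$ have the same law.
\end{prop}

\subsection{Base measures}

A \emph{base measure} is a $\sigma$-finite measure on $(\Omega,\bsa)$ that gives every point mass less than one.
The set $\BMspace$ of base measures carries the $\sigma$-algebra generated by the evaluation maps.
We fix a non-random $B_0\in\BMspace$, with set of atoms $\Atoms$ and non-atomic part $\tilde B_0$, and define functions on all of $\Omega$ by
\begin{equation}
p(s):=B_0\{s\}\in[0,1),\qquad q(s):=1-p(s).
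\end{equation}
We usually suppress the argument $s$.

\subsection{Negative binomial processes}

For $r>0$ and $0\le x<1$, we have the binomial series
\begin{equation}\label{eq:binomial}
\sum_{k\ge0}\frac{(r)_k}{k!}\,x^k=(1-x)^{-r}.
\end{equation}
The distribution $\NB(r,x)$ gives $k\in\NNInts$ the probability $\frac{(r)_k}{k!}x^k(1-x)^r$.

\begin{definition}[negative binomial process]
For $r>0$, let $\NBP(r,B_0)$ be the law of $\Pi+\sum_{s\in\Atoms}\vartheta_s\delta_s$, where $\Pi$ is a Poisson process with intensity $r\tilde B_0$, each $\vartheta_s$ has distribution $\NB(r,p(s))$, and all of these are independent.
\end{definition}

The two summands are the \emph{ordinary} and \emph{fixed} components.
One formula describes both, and after this section we will not need to tell them apart.

\begin{prop}\label{prop:criterion}
A completely random point process $X$ has law $\NBP(r,B_0)$ if
\begin{equation}\label{eq:levy}
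\nu_k^X(\dee s)=\frac{(r)_k}{k!}\,p^{k-1}q^r\,B_0(\dee s),
\qquad k\in\Nats.
\end{equation}
\end{prop}

\begin{proof}
The right-hand side gives each $s\in\Atoms$ the mass $\PP\{\vartheta_s=k\}$.
Off $\Atoms$, where $p=0$, it is $r\tilde B_0$ for $k=1$ and zero for $k\ge2$.
A Poisson process with non-atomic intensity is simple, so these are the L\'evy measures of $\NBP(r,B_0)$, which is completely random.
Their sum has a finite density with respect to $B_0$ and is therefore $\sigma$-finite.
Apply Proposition~\ref{prop:unique}.
\end{proof}

\subsection{Bernoulli processes}

The inputs to the constructions are defined in the same way.

\begin{definition}[Bernoulli process]
Let $\BeP(B_0)$ be the law of $\Pi+\sum_{s\in\Atoms}\vartheta_s\delta_s$, where $\Pi$ is a Poisson process with intensity $\tilde B_0$, each $\vartheta_s$ has distribution $\Bern(p(s))$, and all of these are independent.
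\end{definition}

We use only that $Y\sim\BeP(B_0)$ is simple and completely random with mean measure $B_0$.
In particular, $Y\{s\}\sim\Bern(p(s))$ for every fixed $s\in\Omega$.
Given simple point processes $Y_1,Y_2,\dotsc$, the \emph{history} of a point $s$ is the binary sequence $h(s):=(Y_1\{s\},Y_2\{s\},\dotsc)$.

\begin{lem}\label{lem:words}
Let $Y_1,Y_2,\dotsc$ be i.i.d.\ with law $\BeP(B_0)$.
\begin{enumerate}
\item For every $A\in\bsa$ and every finite word $w$ with $i\ge1$ ones and $j\ge0$ zeros,
\begin{equation}\label{eq:words}
\EE\,\#\{s\in A\colon h(s)\text{ begins with }w\}=\int_A p^{i-1}q^j\,\dee B_0.
\end{equation}
\item Almost surely (a.s.), every history contains arbitrarily long runs of zeros.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\ell\in\Nats$, and let $E\subseteq\{0,1\}^\Nats$ be a measurable set, membership in which does not depend on coordinate $\ell$.
The process $Y_\ell$ has mean $B_0$ and is independent of the others, so averaging over it first gives
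\begin{equation}\label{eq:campbell}
\EE\int_A 1\{h(s)\in E\}\,Y_\ell(\dee s)=\int_A\PP\{h(s)\in E\}\,B_0(\dee s).
\end{equation}
On the right, $s$ is fixed and $h(s)$ is an i.i.d.\ $\Bern(p(s))$ sequence.
For (1), choose $\ell$ with $w_\ell=1$, and let $E$ consist of the sequences that agree with $w$ in its other positions.
For (2), let $E$ consist of the sequences whose runs of zeros are bounded in length.
Because $p<1$, \eqref{eq:campbell} vanishes for every $\ell$.
Hence a.s.\ no history containing a one lies in $E$, and neither does the zero sequence.
\end{proof}

\subsection{Summary}
\label{sec:summary}

Let $B$ be a random element of $\BMspace$.
An \emph{exchangeable array of Bernoulli processes directed by $B$} is an array $(Y_{n,m})_{n,m\in\Nats}$ whose entries are i.i.d.\ $\BeP(B)$ given $B$.
Both constructions below compute $X_n$ from row $n$ by a measurable rule that depends on neither $n$ nor $B$; the second also gives each row its own independent uniform variables.
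Given $B$, the $X_n$ are therefore i.i.d., with the law that the rule produces from an i.i.d.\ $\BeP(B)$ sequence.
So it suffices to treat one row $Y_1,Y_2,\dotsc$ with a non-random base measure $B_0$, and to check that its output $X$ is a completely random point process satisfying \eqref{eq:levy}.

\section{The negative binomial urn scheme}
\label{sec:integer}

We recall the construction of \citet[Sec.~3]{HR19}.
Fix $r\in\Nats$ and an array $(Y_{n,m})_{n,m\in\Nats}$ of simple point processes.
Let $\Yscr_n$ be the set of atoms of $Y_{n,1}+\dotsb+Y_{n,r}$, and let $X_n$ be the measure concentrated on $\Yscr_n$ with
\begin{equation}\label{eq:urn}
X_n\{s\}:=\inf\Bigl\{m\in\NNInts\colon m=\sum_{\ell=1}^{m+r}Y_{n,\ell}\{s\}\Bigr\}.
\end{equation}
The right-hand side is the number of ones before the $r$-th zero in the history of $s$ in row $n$.
It vanishes off $\Yscr_n$, so \eqref{eq:urn} holds for every $s\in\Omega$.

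\begin{definition}[negative binomial urn scheme]
The sequence $(X_n)_{n\in\Nats}$ is the \emph{negative binomial urn scheme} with parameter $r$ induced by the array.
\end{definition}

\begin{thm}[Heaukulani and Roy]\label{thm:integer}
Suppose that $B$ is a random element of $\BMspace$, and that $(X_n)_{n\in\Nats}$ is the negative binomial urn scheme with parameter $r\in\Nats$ induced by an exchangeable array of Bernoulli processes directed by $B$.
Given $B$, the $X_n$ are then i.i.d.\ with law $\NBP(r,B)$.
\end{thm}

\begin{proof}
Reduce to one row as in Section~\ref{sec:summary}.
By Lemma~\ref{lem:words}(2), a.s.\ all multiplicities of $X$ are finite.
The restriction of $X$ to a set is a function of the restrictions of the $Y_m$ to that set, so $X$ is completely random.
For $k\in\Nats$, we have $X\{s\}=k$ exactly when $h(s)$ begins with a word that has $k$ ones and $r$ zeros and ends in a zero.
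There are $\binom{k+r-1}{k}=(r)_k/k!$ such words, and by \eqref{eq:words} each contributes $p^{k-1}q^r\,B_0(\dee s)$ to $\nu_k^X$.
This is \eqref{eq:levy}.
\end{proof}

\section{Extension to \texorpdfstring{$r>0$}{r>0}}
\label{sec:real}

For general $r>0$, \citet[Sec.~4]{HR19} replace \eqref{eq:urn} by a randomized rule, which they call a \emph{negative binomial factory}.
Put $R:=\lceil r\rceil$ and $a_k:=(r)_k/(R)_k\in(0,1]$, so that $a_0=1$.

\begin{algorithm}\label{alg:factory}
The input is a binary sequence.
Cut it into consecutive blocks, each ending at its own $R$-th zero.
For $t=1,2,\dotsc$:
\begin{enumerate}
\item Propose the number $W_t$ of ones in block $t$.
\item Draw an independent variable $G_t$, uniform on $(0,1)$. If $G_t<a_{W_t}$, output $W_t$ and stop. Otherwise reject the proposal and continue.
\end{enumerate}
\end{algorithm}

Now let $\Yscr_n$ be the set of atoms of $Y_{n,1}+\dotsb+Y_{n,R}$.
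Let $X_n$ be the measure concentrated on $\Yscr_n$ whose mass at $s\in\Yscr_n$ is the output of Algorithm~\ref{alg:factory} on the history of $s$ in row $n$.
Each execution uses its own uniform variables, independent of everything else.
For integer $r$, every $a_k$ equals one and we recover the urn scheme.

\begin{thm}[Heaukulani and Roy]\label{thm:real}
With $(X_n)_{n\in\Nats}$ defined in this way, the conclusion of Theorem~\ref{thm:integer} holds for every $r>0$.
\end{thm}

\begin{proof}
Reduce to one row as before.
Any $2R$ consecutive zeros contain a whole block, whose proposal $0$ cannot be rejected.
By Lemma~\ref{lem:words}(2), a.s.\ every execution therefore stops.
Off $\Yscr_n$ the first proposal would be $0$, so the algorithm describes $X\{s\}$ at every $s\in\Omega$.
Given the $Y_m$, the restrictions of $X$ to disjoint sets are independent, and the conditional law of each depends only on the restrictions of the $Y_m$ to the same set.
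Hence $X$ is completely random.

Fix $k\in\Nats$.
Classify the points with $X\{s\}=k$ by the list $k_1,\dotsc,k_t$ of proposals rejected there, where $t\ge0$.
As in Section~\ref{sec:integer}, there are $c_j:=(R)_j/j!$ possible blocks with $j$ ones.
So the proposals $k_1,\dotsc,k_t,k$ arise from $c_{k_1}\dotsm c_{k_t}c_k$ initial words, each with $k_1+\dotsb+k_t+k\ge1$ ones and $(t+1)R$ zeros.
On any such word, the algorithm rejects $t$ times and then accepts with probability $(1-a_{k_1})\dotsm(1-a_{k_t})\,a_k$.
Multiplying by \eqref{eq:words} and summing over all lists gives
\begin{equation}\label{eq:series}
\nu_k^X(\dee s)
=\sum_{t\ge0}\Bigl[\,\sum_{j\ge0}(1-a_j)\,c_j\,p^jq^R\Bigr]^t\,
a_kc_k\,p^{k-1}q^R\,B_0(\dee s).
\end{equation}
Since $a_jc_j=(r)_j/j!$, the bracket equals $1-q^{R-r}$ by \eqref{eq:binomial}.
The geometric series thus sums to $q^{r-R}$, and \eqref{eq:series} becomes \eqref{eq:levy}.
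\end{proof}

The proof also confirms that the constructions are finitary.
If $B(\Omega)<\infty$ a.s., then $\Yscr_n$ is a.s.\ finite, and each execution reads only finitely many entries of row $n$.

\appendix

\section{The L\'evy measures determine the law}
\label{sec:unique}

We prove Proposition~\ref{prop:unique} without the structure theory of completely random measures.
The method is the standard expansion of a generating functional in factorial moments \citep[see][Ch.~5]{DVJ}.

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
Take $C\in\bsa$ with $\sum_k\nu_k^X(C)<\infty$, and a measurable $f\colon\Omega\to[0,\infty)$ that vanishes off $C$.
The random measure $\xi:=\sum_s(1-e^{-f(s)X\{s\}})\,\delta_s$ is completely random, has finitely many atoms a.s., and has the finite mean measure $\mu(\dee s):=\sum_k(1-e^{-kf(s)})\,\nu_k^X(\dee s)$.

Let $D_d\subseteq\Omega^d$ be the set of tuples with distinct coordinates.
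It is a countable disjoint union of boxes $A_1\times\dotsb\times A_d$ with pairwise disjoint sides.
To see this, take successively finer finite Borel partitions of $\Omega$ that separate points, and group the tuples by the first partition that separates all their coordinates and by the cells they occupy in it.
On each such box, $\EE\,\xi^{\otimes d}$ and $\mu^{\otimes d}$ agree by independence, so they agree on $D_d$.
Expanding the finite product below, we obtain
\begin{equation}
\begin{split}
\EE\,e^{-\int f\,\dee X}
=\EE\prod_s(1-\xi\{s\})
&=1+\EE\sum_{d\ge1}\frac{(-1)^d}{d!}\,\xi^{\otimes d}(D_d)\\
&=1+\sum_{d\ge1}\frac{(-1)^d}{d!}\,\mu^{\otimes d}(D_d),
\end{split}
\end{equation}
where Fubini's theorem applies because $\sum_d\mu(\Omega)^d/d!<\infty$.
The last expression is the same for $X$ and $X'$.
Taking $f$ to be a simple function shows that their restrictions to $C$ have the same finite-dimensional Laplace transforms, and hence the same law.
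Finally, let $C$ increase to $\Omega$.
\end{proof}

\end{document}
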